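# A Gumbel law and a limit shape for the longest spurious loop in Gaussian kernel density estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling noise creates holes in a density estimate even when the density has none. We study the longest bar $L_n$ in degree $d-1$ of the superlevel filtration of a Gaussian kernel density estimator on a cube in $\mathbb R^d$, $d\ge2$, with bandwidth $h=n^{-\alpha+o(1)}$. The density near the cube is either constant, with $0<\alpha<1/d$, or positive, Lipschitz and hole-free, with $1/(d+2)<\alpha<1/d$. After centering and scaling, $L_n$ converges to the Gumbel law. In the plane,
$$L_n\sim\kappa\sqrt{\frac{p_*\log(1/h)}{\pi nh^2}}\quad\text{in probability},\qquad \kappa^2=\max_{x>0}\{1-2e^{-x/2}+e^{-x}I_0(x)\},$$
where $p_*$ is the largest density value on the cube and $\kappa\approx1.0556$. The stability theorem gives the constant $2$. The longest-lived hole is asymptotically a round disk of radius about $4.49h$. The constant and the shape come from a sharp isoperimetric inequality for the Gaussian reproducing kernel space, proved in every dimension $d\ge2$. The centering has a correction larger than the one in classical extreme-value theorems. The same results hold for the Bargmann–Fock field.

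**Keywords:** Persistent homology, kernel density estimation, topological noise, Gaussian random fields, extreme values, isoperimetric inequalities

**MSC Classification:** 62G07, 60G70, 60G60, 55N31

## Introduction

A loop in a density estimate is usually judged by the length of its persistence bar. To make that judgment, one needs to know how long a loop can be when it is produced by noise alone. The standard answer is an upper bound: twice the uniform error of the estimator. This bound would be attained if the largest positive error surrounded the largest negative error, which is a very unlikely arrangement. We ask for the true size of the longest noise loop, for its distribution, and for its shape.

Ren (2026) obtained limit laws for the longest loop of a planar Gaussian kernel density estimator (KDE) at a fixed bandwidth, for two families close to the opening of a hole. Shrinking bandwidths were left open. In that regime a loop can form at a growing number of locations, and nothing in the population prescribes its geometry. Every closed curve around every point is a candidate. We show that the smoothed uniform circle, which is one of Ren's population models, is also the ridge that noise selects.

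#### Main results and contributions.

Let $\sigma_n$ be the largest asymptotic standard deviation of the estimator on the cube, and let $\Lambda=d\log(1/h)$. Suppose that the density is constant near the cube, or that it is positive, Lipschitz, hole-free and undersmoothed. Section 1 gives the precise assumptions. Theorem 2.2 states that
$$\Pr\Big\{\frac{u_n}{\kappa^2}\Big(\frac{L_n}{\sigma_n}-u_n\Big)\le t\Big\}\longrightarrow e^{-e^{-t}},\qquad \frac{u_n^2}{2\kappa^2}=\Lambda-(1+o(1))\frac{(\log\Lambda)^d}{d!\,(\log\log\Lambda)^{d-1}}.$$
The constant $\kappa>1$ is explicit and depends only on $d$. The centering $u_n$ is defined through the tail of a local functional of a fixed Gaussian field. There are three contributions.

1. We find the deepest hole that a function of unit norm in the Gaussian reproducing kernel space can have. The extremizer is unique up to translation. It is a smoothed sphere minus a kernel at its center. No regularity is imposed on the competing holes.
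2. We prove the Gumbel law, and show that the estimator near its longest-lived hole converges to this extremizer after rescaling.
3. We identify the second term of the centering. For the maximum of a smooth Gaussian field, the corresponding term is of order $\log\Lambda$. Here it is larger, because an entire ridge must be nearly level.

#### Related work.

The stability theorem (Cohen-Steiner et al. 2007) underlies the confidence bands of Fasy et al. (2014). Chazal et al. (2018) obtain a bottleneck limit at fixed bandwidth when the smoothed density is Morse, in which case noise eventually creates no bars. For the uniform error of a KDE, Gumbel limits go back to Bickel and Rosenblatt (1973). See Rio (1994) and Giné and Guillou (2002) for multivariate results, and Beliaev and Hegde (2026) for high local maxima of smooth fields.

For complexes built on random points, Bobrowski, Kahle and Skraba (2017) found the order of the maximal multiplicative persistence, and Bobrowski and Skraba (2026) proved a law of large numbers. Chenavier and Hirsch (2022) give Poisson approximations for extremal lifetimes in such models. We know of no earlier sharp constant or limit law for the longest loop of a shrinking-bandwidth KDE or of a smooth stationary Gaussian field.

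The closest work is that of Adler and Samorodnitsky (2017). They give logarithmic asymptotics for the probability that a Gaussian field is high on one compact set and lower on another, with explicit results for spheres. The use of minimal-energy measures for such questions comes from that paper and from Adler, Moldavskaya and Samorodnitsky (2014). A persistence bar requires optimization over all enclosing sets, and a limit law requires more than logarithmic precision. Our tail-ratio argument is an infinite-dimensional form of the radial scaling used for homogeneous functions of Gaussian vectors (Hashorva et al. 2015). The small-ball estimate is of the kind studied by Aurzada et al. (2009).

Sections 1–2 state the model and the theorems. Section 3 proves the inequality, Sections 4–5 prove the limit law, and Section 6 discusses its interpretation. Appendices A–B contain the Gaussian tail estimates and the coupling.

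## 1 Model and conventions

Fix $d\ge2$ and put $W=[0,1]^d$. The observations $X_1,\dots,X_n$ are independent with a common law. On a larger cube $W'=[-\eta,1+\eta]^d$, $\eta>0$, this law has a positive Lipschitz density $p$. Elsewhere it is arbitrary. Write $p_*=\max_Wp$ and
$$\widehat f_n(x)=\frac1n\sum_{i=1}^n(2\pi h^2)^{-d/2}e^{-|x-X_i|^2/(2h^2)}.$$
Over any coefficient field, let $L_n$ be the longest bar length of $H_{d-1}(\{x\in W:\widehat f_n(x)\ge c\})$ as $c$ decreases. It is zero if there is no bar. These bars record loops when $d=2$ and voids when $d=3$.

A *pair* in $W$ is a point $x$ and an open set $U\subset\mathbb R^d$ with $x\in U\subset W$. Its *depth* for a continuous function $f$ is
$$\min_{\partial U}f-f(x).$$
Let $L(f;W)$ be the supremum of these depths. Replacing $U$ by the component containing $x$ does not decrease the depth. Lemma 3.1 shows that $L_n=L(\widehat f_n;W)$.

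We assume $h=n^{-\alpha+o(1)}$ and one of the following conditions.

- **(F)** $p$ is constant on $W'$, and $0<\alpha<1/d$.
- **(L)** $p$ is hole-free, meaning $L(p;W)=0$, and $1/(d+2)<\alpha<1/d$.

Every quasi-concave density is hole-free. So is every density with no local minimum in the interior of $W$. Put
$$\sigma_n^2=\frac{p_*}{n(4\pi h^2)^{d/2}},\qquad T=\frac1{\sqrt2\,h},\qquad \Lambda=d\log(1/h).$$

The Bargmann–Fock field $\xi$ is the smooth centered Gaussian field with covariance $K(x,y)=e^{-|x-y|^2/2}$. Its reproducing kernel space $\mathcal H$ has norm $\|\cdot\|$ and orthonormal basis $e^{-|y|^2/2}y^\gamma/\sqrt{\gamma!}$, $\gamma\in\mathbb N^d$. For a finite signed measure $\nu$, write $\|\nu\|^2=\iint K\,d\nu\,d\nu$. Then $\int f\,d\nu\le\|f\|\|\nu\|$ and $\operatorname{Var}\int\xi\,d\nu=\|\nu\|^2$.

Let $\omega_r$ be the uniform probability measure on the sphere of radius $r$ about the origin, and let $\omega=\omega_1$. Define
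$$\psi_r=\int K(\cdot,y)\,d(\omega_r-\delta_0)(y),\qquad V(r)=\|\psi_r\|^2=1-2e^{-r^2/2}+\int e^{-r^2(1-\theta_1)}\,d\omega(\theta).$$
By Lemma 3.2, $V$ has a unique maximizer $r_*$. Set
$$\kappa=\sqrt{V(r_*)},\qquad \psi=\psi_{r_*}.$$
For $d=2$ the last integral is $e^{-r^2}I_0(r^2)$, and $(r_*,\kappa)\approx(3.174,\,1.0556)$. For $d=3$ the values are approximately $(3.311,\,1.0185)$. The proofs do not use these numbers.

Put $\epsilon_0=(\kappa-1)/6$ and $m_0=\lceil6/\epsilon_0^2\rceil$, and fix any $R\ge2m_0+r_*$. The *local depth* of $f$ is
$$D_x(f)=\sup\Big\{\min_{\partial U}f-f(x):U\text{ open},\ x\in U\subset B(x,R)\Big\},\qquad D_A(f)=\max_{x\in A}D_x(f)$$
for compact $A$. It is positively homogeneous, unchanged by adding a constant to $f$, and $2$-Lipschitz for the supremum norm. In particular it is continuous in $x$. Finally, let
$$q(u)=\Pr\{D_{[0,1]^d}(\xi)>u\},\qquad \bar q(u)=\int_Wq\big(u\sqrt{p_*/p(x)}\big)\,dx,$$
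$$u_n=\inf\{u>0:T^d\bar q(u)\le1\}.$$
Under (F), $\bar q=q$.

Positive constants $c,C$ may change from line to line. "With high probability" means with probability tending to one.

## 2 Main theorems

#### The competing effects.

The following picture motivates the results. A noise hole consists of a pit and a surrounding ridge. A small ridge is strongly correlated with the pit, so their heights are hard to separate. A large ridge is hard to raise everywhere at once. The radius $r_*$ balances these effects. In addition, the bar is born at the lowest point of the ridge. At depth $u$, a loss of order $1/u$ already changes the tail probability by a constant factor. The ridge must therefore be level to roughly that accuracy, and the cost of this is the second term of the centering.

**Theorem 2.1** (Deepest hole) *For $f\in\mathcal H$ and $x\in\mathbb R^d$,*
$$\sup_U\Big\{\min_{\partial U}f-f(x)\Big\}\le\kappa\|f\|,$$
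*where $U$ ranges over all bounded open sets containing $x$. Equality holds if and only if $f$ is a nonnegative multiple of $\psi(\cdot-x)$.*

**Theorem 2.2** *Assume (F) or (L). For every real $t$,*
$$\Pr\Big\{\frac{u_n}{\kappa^2}\Big(\frac{L_n}{\sigma_n}-u_n\Big)\le t\Big\}\longrightarrow\exp(-e^{-t}),\tag{2.1}$$
*and*
$$\frac{u_n^2}{2\kappa^2}=\Lambda-(1+o(1))\frac{(\log\Lambda)^d}{d!\,(\log\log\Lambda)^{d-1}}.\tag{2.2}$$
*Moreover, fix $M>0$ and $0<\delta<1$. With high probability, every pair $(x,U)$ in $W$ with $U$ connected and with depth $L_n$ for $\widehat f_n$ satisfies*
$$\sup_{|y|\le M}\Big|\frac{\widehat f_n(x+\sqrt2hy)-p(x)}{L_n}-\frac{\psi(y)}{\kappa^2}\Big|<\delta,\tag{2.3}$$
$$B\big(x,\sqrt2h(r_*-\delta)\big)\subset U\subset B\big(x,\sqrt2h(r_*+\delta)\big).\tag{2.4}$$

**Remark** (The Gaussian field) Take $F_n=\xi$, $a=1$ and $b=0$ in Sections 4–5, and replace powers of $n$ by powers of $T$. The proof then gives the same conclusions for $L(\xi;[0,T]^d)$ as $T\to\infty$, with $\sigma_n=1$, $\bar q=q$ and $\Lambda=d\log T$. The limiting hole has radius $r_*$.

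**Corollary 2.3** (Sharp noise threshold) *Assume (F) or (L), and put $\tau_n=\kappa\sigma_n\sqrt{2\Lambda}$. Then $L_n/\tau_n\to1$ in probability, and $\Pr(L_n>\tau_n)\to0$.*

*Proof* By (2.2), $u_n\sim\kappa\sqrt{2\Lambda}$ and $u_n(\kappa\sqrt{2\Lambda}-u_n)\to\infty$. Apply (2.1). □

## 3 The statistic and the extremal inequality

We first express the bar length as a depth. The duality argument follows Ren (2026, Lemma B.1).

**Lemma 3.1** *If $f$ is real analytic near a cube $W$, its longest superlevel bar in degree $d-1$ on $W$ has length $L(f;W)$. If this length is positive, some pair attains it.*

*Proof* Write $A_c=\{x\in W:f(x)\ge c\}$. Triangulation of $f$ (Coste 1999, Theorem 4.5) shows that these sets are homeomorphic to finite polyhedra, and that the barcode is finite with closed births.

Let $c'<c$. By Alexander duality and its naturality (Hatcher 2002, §3.3), the map $H_{d-1}(A_c)\to H_{d-1}(A_{c'})$ is nonzero exactly when
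$$\widetilde H_0(S^d\setminus A_{c'})\longrightarrow\widetilde H_0(S^d\setminus A_c)$$
is nonzero. This means that $A_c$ separates from infinity some $x\in W$ with $f(x)<c'$. In that case the component $U$ of $x$ in $\mathbb R^d\setminus A_c$ lies in $W$, and $\min_{\partial U}f\ge c$. Conversely, a pair with $f(x)<c'<c\le\min_{\partial U}f$ gives such a separation. Taking the supremum of $c-c'$ proves the formula.

For attainment, let $c$ be the birth height of a longest bar. Minimize $f$ over the finitely many bounded components of $\mathbb R^d\setminus A_c$. □

**Lemma 3.2** *The function $V$ increases strictly up to a point $r_*>1$ and then decreases strictly to $1$. Also $V''(r_*)<0$ and $\kappa>1$.*

*Proof* Put $z=r^2$ and $S=1-\theta_1$, where $\theta\sim\omega$. Then
$$\frac{dV}{dz}=-e^{-z/2}\varphi(z),\qquad\varphi(z)=\mathbb E\big[Se^{z(1/2-S)}\big]-1.$$
The function $\varphi$ is strictly convex, with $\varphi(0)=0$ and $\varphi'(0)=\frac12-\mathbb ES^2<0$. It tends to infinity because $\Pr(0<S<\frac12)>0$. Hence it has exactly one positive zero, and this zero is simple.

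Dominated convergence gives $V(r)\to1$, so $\kappa>1$. Finally,
$$\|\delta_y-\delta_0\|^2=2-2e^{-|y|^2/2}\le|y|^2,\tag{3.1}$$
and averaging over the sphere gives $\kappa\le r_*$. □

The next lemma compares an arbitrary enclosing set with spheres.

**Lemma 3.3** *For every bounded open $U\ni0$, there is a probability measure $\mu$ on $\partial U$ with $\|\mu-\delta_0\|\le\kappa$.*

*Proof* If some $y\in\partial U$ has $|y|<1/2$, take $\mu=\delta_y$ and use (3.1).

Otherwise, let $r(\theta)\ge1/2$ be the radius at which the ray in direction $\theta$ first leaves $U$. This function is lower semicontinuous. Let $\mu$ be the image of $\omega$ under $\theta\mapsto r(\theta)\theta$.

For unit vectors with $\theta\cdot\theta'=t$, write
$$K(r\theta,s\theta')=K_t(r,s)=\exp\{-(r^2+s^2)/2+rst\}.$$
We claim that
$$2K_t(r,s)\le K_t(r,r)+K_t(s,s)\qquad(r,s\ge1/2,\ |t|\le1).\tag{3.2}$$
For $t\ge0$, the inequality $rs\le(r^2+s^2)/2$ gives $K_t(r,s)^2\le K_t(r,r)K_t(s,s)$, which implies (3.2). For $t=-\tau<0$,
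$$\frac{\partial_r\partial_sK_t}{K_t}=(r+\tau s)(s+\tau r)-\tau\ \ge\ \tau\{(r+s)^2-1\}\ \ge\ 0.\tag{3.3}$$
Integrating $\partial_r\partial_sK_t$ over the square with corners $(r,r)$ and $(s,s)$ gives (3.2) in this case too.

Now integrate (3.2) with $r=r(\theta)$ and $s=r(\theta')$. For fixed $\theta$, the variable $\theta\cdot\theta'$ has the law of the first coordinate under $\omega$. Therefore
$$\|\mu-\delta_0\|^2\le\int V(r(\theta))\,d\omega(\theta)\le\kappa^2.\tag{3.4}$$
□

*Proof of Theorem 2.1* Translate so that $x=0$. With $\mu$ from Lemma 3.3,
$$\min_{\partial U}f-f(0)\le\int f\,d(\mu-\delta_0)\le\kappa\|f\|.$$

Suppose $f\ne0$ and the depths along a sequence $U_i$ tend to $\kappa\|f\|$. The first case of the lemma gives depth at most $\|f\|/2$, so it occurs only finitely often. By (3.4) and Lemma 3.2, the exit radii converge to $r_*$ in $\omega$-measure. Since $f$ is bounded and continuous,
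$$\langle f,\psi\rangle=\int f\,d(\omega_{r_*}-\delta_0)\ge\kappa\|f\|=\|\psi\|\|f\|.$$
Thus $f$ is a positive multiple of $\psi$.

Conversely, $\psi$ is radial, and
$$\psi(r\theta)-\psi(0)=\langle\psi,\psi_r\rangle\le\kappa\sqrt{V(r)},\tag{3.5}$$
with value $\kappa^2$ at $r=r_*$. The ball $B(0,r_*)$ therefore gives equality. □

Formula (3.5) also shows that the radial profile of $\psi$ has its unique maximum at $r_*$.

## 4 Local reduction

Put $W_T=[0,T]^d$ and
$$F_n(y)=\frac{\widehat f_n(y/T)}{\sigma_n},\qquad a(y)=\sqrt{\frac{p(y/T)}{p_*}},\qquad b(y)=\frac{p(y/T)}{\sigma_n}.$$
Then $L_n/\sigma_n=L(F_n;W_T)$ and $L(b;W_T)=0$. On $W_T$, the function $a$ is bounded away from zero and is at most one.

Both $a$ and $b$ have Lipschitz constants $O(n^{-c})$. For $b$ this is trivial under (F). Under (L) it follows from $(T\sigma_n)^{-1}\asymp(nh^{d+2})^{1/2}$.

**Proposition 4.1** *Assume (F) or (L). For some $c>0$, the sample and $\xi$ can be coupled so that, with high probability,*
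$$\sup_{W_T}|F_n-b-a\xi|\le n^{-c}.$$

The proof is in Appendix B. The next lemma uses the strict inequality $\kappa>1$. A pit alone cannot produce a bar of the relevant length, so the ridge must be high, and a high ridge must be small.

**Lemma 4.2** *Put $w=\sqrt{2\Lambda}$. With high probability, every pair $(x,U)$ in $W_T$ with $U$ connected and with depth at least $(1+3\epsilon_0)w$ for $F_n$ satisfies $U\subset B(x,R)$.*

*Proof* The Borell–TIS inequality (A.1), summed over $O(e^\Lambda)$ unit cubes, gives
$$\sup_{TW'}|\xi|\le(1+\epsilon_0)w\tag{4.1}$$
with high probability. Work on this event and on that of Proposition 4.1.

Let $O$ be the unbounded component of $\mathbb R^d\setminus\overline U$, and put $\Gamma=\partial O\subset\partial U$. The closed connected sets $\overline O$ and $\mathbb R^d\setminus O$ cover $\mathbb R^d$. By unicoherence of $\mathbb R^d$, their intersection $\Gamma$ is connected.

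The open set $\mathbb R^d\setminus\overline O$ contains $x$, lies in $W_T$, and has its boundary in $\Gamma$. Since $L(b;W_T)=0$, some $z\in\Gamma$ has $b(z)\le b(x)$. For $y\in\Gamma$ with $|y-z|\le m_0$, it follows that
$$a(y)\xi(y)\ge(1+3\epsilon_0)w+a(x)\xi(x)-o(1)\ge\epsilon_0w.$$
In particular $\xi(y)\ge\epsilon_0w$.

Suppose that $\Gamma\not\subset B(z,m_0)$. By connectedness there are $y_1,\dots,y_{m_0}\in\Gamma$ with $|y_j-z|=j$, and the average of $\xi$ over these points is at least $\epsilon_0w$. For any deterministic configuration of this form, $|y_i-y_j|\ge|i-j|$. The variance of the average is therefore at most
$$m_0^{-1}\sum_{j\in\mathbb Z}e^{-j^2/2}\le3/m_0.$$
Apply (A.1) to the supremum over all such configurations with $z$ in a given unit cube. The probability is at most
$$\exp\{-(1+o(1))m_0\epsilon_0^2w^2/6\}\le e^{-(2+o(1))\Lambda}.$$
The sum over cubes tends to zero.

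Hence, with high probability, $\Gamma\subset B(z,m_0)$ for every pair under consideration. The exterior of that ball then lies in $O$, so $U\subset B(z,m_0)\subset B(x,R)$. □

The remaining input concerns the local depth of $\xi$. Write
$$\chi(\ell)=\frac{2^d\,\ell^d}{d!\,(\log\ell)^{d-1}}.$$
A *cell* is a closed unit cube with vertices in $\mathbb Z^d$.

**Proposition 4.3** *The following hold as $u\to\infty$.*

*(a) $\log q(u)=-u^2/(2\kappa^2)-(1+o(1))\chi(\log u)$.*

*(b) $q(u+s/u)/q(u)\to e^{-s/\kappa^2}$, locally uniformly in $s\in\mathbb R$.*

*(c) For distinct cells $Q,Q'$, $\Pr\{D_Q(\xi)>u,\ D_{Q'}(\xi)>u\}=o(q(u))$. For disjoint cells this probability is at most $e^{-cu^2}q(u)$, uniformly in the cells.*

*(d) Fix $M,\delta>0$ and a cell $Q$. Outside an event of probability at most $e^{-cu^2}q(u)$, where $c$ depends on $M$ and $\delta$, every $x\in Q$ with $D_x(\xi)>u$ satisfies*
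$$\big\|\kappa^2u^{-1}\xi(x+\cdot)-\psi\big\|_{C^2(\overline B(0,M))}<\delta.$$

This is proved in Appendix A.

## 5 Proof of Theorem 2.2

**Centering.** Since $p$ is Lipschitz, $v\sqrt{p_*/p}\le v+1/v$ on a subset of $W$ of volume at least $cv^{-2d}$. Proposition 4.3(b) gives, for large $v$,
$$cv^{-2d}q(v)\le\bar q(v)\le q(v).\tag{5.1}$$
Thus $\bar q$ has the expansion in Proposition 4.3(a).

For fixed $\epsilon>0$, that expansion and (5.1) show that the region $p\le(1-\epsilon)p_*$ contributes $o(\bar q(v))$ to $\bar q(v)$. Apply Proposition 4.3(b) on the remaining region and let $\epsilon\downarrow0$. This shows that $\bar q$ also has the ratio property (b).

By the definition of $u_n$, it follows that $T^d\bar q(u_n)\to1$. Taking logarithms gives $u_n\sim\kappa\sqrt{2\Lambda}$. Hence $\log u_n\sim\frac12\log\Lambda$, and (2.2) follows.

Let $\mathcal Q$ be the set of cells meeting $W_T$. For each choose $y_Q\in Q\cap W_T$, and put $a_Q=a(y_Q)$. Consider any sequence
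$$v=u_n+\frac{\kappa^2t+o(1)}{u_n}.\tag{5.2}$$
Over distances $O(\log T)$, the function $v/a$ varies by $o(1/v)$. Also $q(v)=T^{-d+o(1)}$. Consequently,
$$\sum_{Q\in\mathcal Q}q(v/a_Q)=(1+o(1))T^d\bar q(v)+O(T^{d-1}q(v))\longrightarrow e^{-t}.\tag{5.3}$$
Cells within a fixed distance of $\partial W_T$ contribute $o(1)$ to this sum. So do cells with $a_Q\le1-\epsilon$, for fixed $\epsilon>0$.

**Comparison with local depths.** By Proposition 4.1 and (4.1), with high probability
$$F_n=b(y_Q)+a_Q\xi+O(n^{-c})\tag{5.4}$$
at all points of $W_T$ within a fixed distance of $Q$, uniformly over $Q\in\mathcal Q$. Since $1+3\epsilon_0<\kappa$, Lemma 4.2 applies at level $v$.

Let $\mathcal Q^\circ$ consist of the cells of $\mathcal Q$ at distance more than $R$ from $\partial W_T$. After decreasing $c$, with high probability
$$\max_{\mathcal Q^\circ}a_QD_Q(\xi)>v+n^{-c}\ \Longrightarrow\ \frac{L_n}{\sigma_n}>v\ \Longrightarrow\ \max_{\mathcal Q}a_QD_Q(\xi)>v-n^{-c}.$$
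The levels $v\pm n^{-c}$ are again of the form (5.2), and boundary cells are negligible. It therefore suffices to prove that
$$\Pr\Big\{\max_{\mathcal Q}a_QD_Q(\xi)\le v\Big\}\longrightarrow\exp(-e^{-t}).\tag{5.5}$$

**Poisson approximation.** Represent $\xi=g*\mathcal B$, where $\mathcal B$ is white noise and $g(y)=(2/\pi)^{d/4}e^{-|y|^2}$. Multiply $g$ by a smooth cutoff equal to one on $B(0,\log T)$ and supported in $B(0,2\log T)$. Call the resulting field $\widetilde\xi$.

Each derivative of $\xi-\widetilde\xi$ has variance $O(e^{-c\log^2T})$. The Sobolev and Markov inequalities give $\sup_{TW'}|\xi-\widetilde\xi|\le1/n$, outside an event whose probability is smaller than every power of $1/n$.

Set $I_Q=\mathbf 1\{a_QD_Q(\widetilde\xi)>v\}$. Proposition 4.3(a)–(b) gives $\mathbb EI_Q=(1+o(1))q(v/a_Q)$ uniformly. Write $Q'\sim Q$ if the cells are within distance $5\log T$. For large $T$, $I_Q$ is independent of the family $\{I_{Q'}:Q'\not\sim Q\}$. The Chen–Stein bound (Arratia et al. 1989, Theorem 1) then states that
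$$\Big|\Pr\Big(\sum_QI_Q=0\Big)-e^{-\sum_Q\mathbb EI_Q}\Big|\le\sum_Q\sum_{Q'\sim Q}\mathbb EI_Q\,\mathbb EI_{Q'}+\sum_Q\sum_{Q'\sim Q,\,Q'\ne Q}\mathbb E[I_QI_{Q'}].$$

The first double sum is $O((\log T)^dq(v))=o(1)$. For the second, each cell touches only $3^d-1$ others, and the thresholds $v/a_Q$ of neighbors differ by $o(1/v)$. Proposition 4.3(b)–(c) bounds it by
$$\{o(1)+C(\log T)^de^{-cv^2}\}\sum_Qq(v/a_Q)+o(1)=o(1).$$
With (5.3), this proves (5.5) for $\widetilde\xi$. The truncation error is absorbed in the $o(1)$ term of (5.2), so (5.5) and (2.1) follow.

**Limit shape.** Choose $t$ so negative that the limit of $\Pr(L_n/\sigma_n\le v)$ is as small as desired. Suppose $L_n/\sigma_n>v$. Let $(x,U)$ be an optimal connected pair in the rescaled coordinates, with $x\in Q$.

By Lemma 4.2 and (5.4), with high probability $U\subset B(x,R)$ and $D_x(\xi)>(v-n^{-c})/a_Q$. By (5.3), the exceptional events of Proposition 4.3(d) at these levels have total probability $o(1)$. By the remarks after (5.3), we may also assume that $a_Q>1-\epsilon$ and $B(x,M)\subset W_T$.

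Now $L_n/(\sigma_nv)\to1$ in probability. Proposition 4.3(d), used with a smaller tolerance, and (5.4) therefore give (2.3).

Finally, apply (2.3) with $M=R$ and tolerance $\delta'$. Every $y\in\partial U-x$ then satisfies
$$\psi(y)-\psi(0)\ge\kappa^2(1-2\delta').$$
For small $\delta'$, (3.5) forces $\big||y|-r_*\big|<\delta$. Since $U$ is bounded and contains $x$, this gives (2.4). □

## 6 Statistical interpretation and further directions

The uniform stochastic error of a KDE has first-order size $\sigma_n\sqrt{2\Lambda}$ (Giné and Guillou 2002). A stability band accordingly discards bars shorter than about $2\sigma_n\sqrt{2\Lambda}$. Under (F) or (L), Corollary 2.3 shows that $\kappa\sigma_n\sqrt{2\Lambda}$ already removes every noise bar in degree $d-1$ with high probability, and that no smaller constant does. In the plane, the ratio of these thresholds is $2/\kappa\approx1.89$.

Under the same assumptions, the rule
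$$L_n>\sigma_n\Big\{u_n-\frac{\kappa^2}{u_n}\log\log\frac1{1-\gamma}\Big\}$$
has asymptotic level exactly $\gamma\in(0,1)$. For a constant background, $u_n$ does not depend on the background level. The error in (2.2) is too large for that expansion to replace $u_n$ in this rule. These statements concern a fixed hole-free density. They do not replace a confidence band that is valid for arbitrary signals.

Two questions remain open. For a nonconstant density with $\alpha\le1/(d+2)$, the slope across one bandwidth need not be negligible. Treating this range calls for a version of Theorem 2.1 with a linear tilt. In degrees strictly between $0$ and $d-1$, the pit and ridge are replaced by two linked cycles, and we do not know the extremal configuration.

## Appendix A Probability estimates

This appendix proves Proposition 4.3. Unless another argument is shown, $D_A$ means $D_A(\xi)$. By stationarity we take $Q=[0,1]^d$.

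### A.1 Two Gaussian inequalities

Let $S$ be the supremum of a separable, almost surely bounded, centered Gaussian family with variances at most $\tau^2$. The Borell–TIS inequality (Adler and Taylor 2007, Theorem 2.1.1) states that $\mathbb ES<\infty$ and
$$\Pr(S>\mathbb ES+s)\le e^{-s^2/(2\tau^2)},\qquad s>0.\tag{A.1}$$

Regard $\xi$ as a random element of $C^2$ on a large closed ball. Elements of $\mathcal H$ are analytic, so the Cameron–Martin space is $\mathcal H$ itself. For every closed set $\mathcal F$, the Gaussian large-deviation bound (Bogachev 1998, §4.9) is
$$\limsup_{\lambda\to\infty}\lambda^{-2}\log\Pr(\xi/\lambda\in\mathcal F)\le-\tfrac12\inf_{f\in\mathcal F\cap\mathcal H}\|f\|^2.\tag{A.2}$$
Closed balls of $\mathcal H$ are compact in this space, so a finite infimum is attained.

### A.2 A nearly level ridge

For $\theta\in S^{d-1}$, define
$$X=\int\xi\,d\omega_{r_*}-\xi(0),\qquad Z(\theta)=\xi(r_*\theta)-\int\xi\,d\omega_{r_*},\qquad Y(\theta)=\partial_r\xi(r\theta)\big|_{r=r_*}.$$
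Then $X\sim N(0,\kappa^2)$ and $\operatorname{Cov}(X,\xi(y))=\psi(y)$. The function $\psi$ is radial, and its radial derivative vanishes at $r_*$. Hence $X$ is independent of $(Z,Y)$.

**Lemma A.1** *Let $\epsilon=e^{-\ell}$ and $\ell\to\infty$. Then*
$$\Pr(\|Z\|_\infty\le\epsilon)\ge e^{-(1+o(1))\chi(\ell)}.$$
*If $\Pr'$ is a centered Gaussian law for $\xi$ whose covariance dominates the original covariance, then*
$${\Pr}'(\|Z\|_{L^1(\omega)}\le\epsilon)\le e^{-(1+o(1))\chi(\ell)}.$$

*Proof* Let $\phi_{j1},\dots,\phi_{jm_j}$ be an orthonormal basis in $L^2(\omega)$ of the real spherical harmonics of degree $j$. Then $m_j\sim2j^{d-2}/(d-2)!$ and $\sum_i\phi_{ji}^2=m_j$. The Funk–Hecke formula gives
$$Z=\sum_{j\ge1}\sqrt{s_j}\sum_i\zeta_{ji}\phi_{ji},\qquad s_j=e^{-r_*^2}\,\Gamma(d/2)\,(2/r_*^2)^{d/2-1}I_{j+d/2-1}(r_*^2),$$
with independent standard normal $\zeta_{ji}$. The power series of the Bessel function shows that $\log s_j=-j\log j+O(j)$.

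Put $J=\lfloor2\ell/\log\ell\rfloor$, so that $\frac12J\log J\sim\ell$. The two sums
$$\sum_{j\le J}m_j\big(\ell-\tfrac12j\log j\big),\qquad\sum_{j\le2J}m_j\big(\ell-\tfrac12j\log j\big)_+\tag{A.3}$$
are both asymptotic to
$$\frac{2\ell J^{d-1}}{(d-2)!}\int_0^1x^{d-2}(1-x)\,dx\sim\chi(\ell).$$
Also $\sum_{j\le2J}jm_j=O(J^d)=o(\chi(\ell))$.

For the lower bound, put $b_j=\epsilon2^{-j}/(m_j\sqrt{s_j})$. If $|\zeta_{ji}|\le b_j$ for all $j,i$, then $\|Z\|_\infty\le\epsilon$. For $j\le2J$, use $\Pr(|\zeta_{ji}|\le b_j)\ge\frac13\min(b_j,1)$ and the second sum in (A.3). For $j>2J$ and large $\ell$, we have $b_j\ge j^{j/5}$. The product of the corresponding probabilities therefore tends to one.

For the upper bound, $\|Z\|_{L^1}\le\epsilon$ forces each coefficient of degree $j$ to have modulus at most $\epsilon\sqrt{m_j}$. Under $\Pr'$, the covariance determinant of the coefficients with $j\le J$ is at least $\prod_{j\le J}s_j^{m_j}$. Bounding their joint density by its maximum, the probability is at most
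$$\prod_{j\le J}\big(\epsilon\sqrt{m_j/s_j}\big)^{m_j}.$$
The first sum in (A.3) completes the proof. □

The ball $B(0,r_*)$ shows that $D_0\ge X+\min Z$. By independence,
$$q(u)\ge\Pr(X>u+1/u)\Pr(\|Z\|_\infty\le1/u)\ge\exp\Big\{-\frac{u^2}{2\kappa^2}-(1+o(1))\chi(\log u)\Big\}.\tag{A.4}$$
This is the lower bound in Proposition 4.3(a).

### A.3 Shape and absence of clustering

Put $\lambda=u/\kappa^2$. By (A.2) and (A.4), any closed set $\mathcal F$ containing no $f\in\mathcal H$ with $\|f\|\le\kappa$ satisfies, for large $u$,
$$\Pr(\xi/\lambda\in\mathcal F)\le e^{-cu^2}q(u).\tag{A.5}$$
By Theorem 2.1, the conditions $\|f\|\le\kappa$ and $D_x(f)\ge\kappa^2$ force $f=\psi(\cdot-x)$.

*Proof of (d).* Let $\mathcal F$ be the set of $f$ for which some $x\in Q$ has both $D_x(f)\ge\kappa^2$ and $\|f(x+\cdot)-\psi\|_{C^2(\overline B(0,M))}\ge\delta$. This set is closed because $Q$ is compact. Apply (A.5). □

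*Proof of (c).* Distinct translates of $\psi$ are different functions. For fixed disjoint compact sets $A,A'$, (A.5) therefore gives
$$\Pr(D_A>u,\ D_{A'}>u)\le e^{-cu^2}q(u).\tag{A.6}$$
This covers disjoint cells at bounded distance.

For distant cells, use Lemma 3.3. It bounds $D_Q$ by the supremum of $\int\xi(x+y)\,d(\mu-\delta_0)(y)$ over $x\in Q$ and over probability measures $\mu$ on $\overline B(0,R)$ with $\|\mu-\delta_0\|\le\kappa$. Thus $D_Q+D_{Q'}$ is bounded by a Gaussian supremum whose mean is bounded uniformly in the cells. Beyond a fixed distance, its variances are at most $3\kappa^2$. By (A.1),
$$\Pr(D_Q+D_{Q'}>2u)\le\exp\{-(2u-C)^2/(6\kappa^2)\}\le e^{-cu^2}q(u).$$

It remains to treat touching cells. Fix an integer $m\ge2$, and let $A$ be the slab of $Q$ of width $1/(2m)$ along one face. The cube $Q$ contains $m$ disjoint translates of $A$. Stationarity, Bonferroni's inequality and (A.6) give
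$$m\Pr(D_A>u)\le(1+o(1))q(u).$$
The $2d$ boundary slabs, together with a compact set disjoint from $Q'$, cover $Q$. The joint probability is therefore at most $(2d/m+o(1))q(u)$. Let $m\to\infty$. □

### A.4 The upper tail bound

We first control radial displacements of the ridge. The covariance kernel of $Y$ is
$$\partial_r\partial_sK_t(r_*,r_*)=\{t+r_*^2(1-t)^2\}K_t(r_*,r_*),\qquad t=\theta\cdot\theta'.$$
It is nonnegative, by (3.3) when $t<0$. Its row integrals all equal $v_0=\|\partial_r\psi_r|_{r=r_*}\|^2$. By the Schur test, the covariance operator of $Y$ on $L^2(\omega)$ has norm $v_0$.

Let $\psi''$ denote the second derivative of the radial profile of $\psi$. Differentiating $V(r)=\|\psi_r\|^2$ twice and using the identity in (3.5) gives
$$\tfrac12V''(r_*)=v_0+\psi''(r_*).$$
By Lemma 3.2, we can fix $\beta$ with $v_0<\beta<-\psi''(r_*)$. Put
$$\Theta=\frac{Y^2}{2\beta},\qquad\overline\Theta=\int\Theta\,d\omega.$$
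In the standard normal coordinates $\zeta$ of $\xi$, we have $\overline\Theta=\frac12\langle A\zeta,\zeta\rangle$. Here $A$ is a nonnegative trace-class operator of norm $v_0/\beta<1$. This has two consequences.

- $\mathbb Ee^{s\overline\Theta}<\infty$ for some $s>1$.
- The law with density proportional to $e^{\overline\Theta}$ is centered Gaussian, with covariance $(I-A)^{-1}\ge I$.

Suppose that $D_Q>u$ and that the exceptional event in (d) does not occur, with $M=R+1$ and a small fixed $\delta$. Move a maximizing point to a nearest point $x'$ of the grid $u^{-2}\mathbb Z^d$. The gradient of $\xi$ is $O(u)$ on the relevant ball. Hence, for large $u$,
$$D_{x'}>u-C/u,\qquad\|\lambda^{-1}\xi(x'+\cdot)-\psi\|_{C^2(\overline B(0,R))}<2\delta.\tag{A.7}$$
There are $O(u^{2d})$ possible grid points. By stationarity, it suffices to bound the probability of (A.7) for $x'=0$.

Take $\delta$ small enough. On (A.7), each function $r\mapsto\xi(r\theta)$ then attains its maximum over $[0,R]$ in an interval around $r_*$ on which its second derivative is at most $-\lambda\beta$. Thus
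$$\max_{0\le r\le R}\xi(r\theta)\le\xi(r_*\theta)+\Theta(\theta)/\lambda.$$
Every ray meets the boundary of every admissible $U$, so
$$\lambda D_0\le\lambda X+\Xi,\qquad\Xi=\min_\theta\{\lambda Z(\theta)+\Theta(\theta)\}.$$
Markov's inequality and independence bound the probability of (A.7) by
$$Ce^{-\lambda u}\,\mathbb Ee^{\lambda X}\,\mathbb Ee^\Xi=Ce^{-u^2/(2\kappa^2)}\,\mathbb Ee^\Xi.\tag{A.8}$$

Since $\int Z\,d\omega=0$, we have both
$$\Xi\le\overline\Theta\qquad\text{and}\qquad\Xi\le\max\Theta-\tfrac12\lambda\|Z\|_{L^1}.$$
With $k=(\log u)^d$, these give
$$\mathbb Ee^\Xi\le\mathbb E\big[e^{\overline\Theta};\|Z\|_{L^1}\le4k/\lambda\big]+\mathbb E\big[e^{\overline\Theta};\max\Theta>k\big]+e^{-k}.$$
The second term is at most $Ce^{-ck}$, by Hölder's inequality and (A.1). For the first term, apply Lemma A.1 to the tilted Gaussian law. Since $\log(\lambda/(4k))\sim\log u$, this term is at most $e^{-(1+o(1))\chi(\log u)}$.

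Finally, $\log u=o(\chi(\log u))$ and $\chi(\log u)=o(k)$. Summing (A.8) over the grid therefore gives
$$(1-e^{-cu^2})q(u)\le\exp\Big\{-\frac{u^2}{2\kappa^2}-(1+o(1))\chi(\log u)\Big\}.$$
Together with (A.4), this proves (a). □

### A.5 The tail ratio

Enumerate the orthonormal basis of $\mathcal H$ as $e_1,e_2,\dots$. Write $\xi=\xi'+\xi''$, where $\xi'=\sum_{j\le N}\zeta_je_j$, and put $\zeta=(\zeta_1,\dots,\zeta_N)$. Supremum norms below are taken over $Q+\overline B(0,R)$.

Fix $0<\epsilon<1/4$. By Dini's theorem, choose $N$ so that $\operatorname{Var}\xi''\le\epsilon^2\kappa^2/2$ on that set. Define
$$E_u=\{D_Q>u,\ \|\xi''\|_\infty\le\epsilon u,\ \kappa|\zeta|\le(1+\epsilon)u\}.$$
By (A.1), the chi-square tail and (A.4), $\Pr(E_u)\sim q(u)$. On $E_u$, Theorem 2.1 also gives
$$\kappa|\zeta|\ge D_Q(\xi')\ge(1-2\epsilon)u.$$

For fixed real $y$, put $\rho=1+y/u^2$ and consider the map $S\xi=\rho\xi'+\xi''$. Homogeneity and the Lipschitz bound show that, on $E_u$,
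$$D_Q(S\xi)\ge\rho D_Q(\xi)-2|\rho-1|\epsilon u>u+\frac{y-2\epsilon|y|}{u}.$$
A change of variables in the first $N$ coordinates gives
$$\Pr(SE_u)=\mathbb E\big[\rho^Ne^{-(\rho^2-1)|\zeta|^2/2};E_u\big]\ge(1-o(1))\,q(u)\,e^{-(y+4\epsilon|y|)/\kappa^2}.$$
Given $s$, take $y>s$. Let $\epsilon\downarrow0$ and then $y\downarrow s$. We obtain
$$\liminf_{u\to\infty}\frac{q(u+s/u)}{q(u)}\ge e^{-s/\kappa^2}\qquad\text{for every real }s.\tag{A.9}$$

For the reverse bound, put $u'=u+s/u$ and take $s'<s$. Eventually $u'-s'/u'\ge u$. Applying (A.9) at $u'$ gives
$$q(u)\ge(1-o(1))e^{s'/\kappa^2}q(u').$$
Let $s'\uparrow s$. This proves the limit in (b). The convergence is locally uniform because the ratios are monotone in $s$ and the limit is continuous. □

## Appendix B Gaussian approximation

We prove Proposition 4.1 by a standard binning argument. Sharper couplings are given by Rio (1994). We use the following consequence of Komlós, Major and Tusnády (1975). For $\mu\ge2$, a Poisson variable $\Pi$ of mean $\mu$ and a standard normal $\zeta$ can be coupled so that
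$$\Pr\{|\Pi-\mu-\sqrt\mu\,\zeta|>C\log\mu+s\}\le Ce^{-cs},\qquad s>0.\tag{B.1}$$

Put $N=np_*T^{-d}$ and $g_y(z)=g(y-z)$, with $g$ as in Section 5. Both $N$ and $T$ grow at least as fast as a positive power of $n$. Direct substitution gives
$$F_n(y)=N^{-1/2}\sum_{i\le n}g_y(TX_i).$$
The points $TX_i$ have intensity $Na^2$ on $TW'$. For $y\in W_T$, points outside $TW'$ contribute $O(ne^{-\eta^2T^2})$ and can be ignored.

**Bias.** Uniformly on $W_T$,
$$|\mathbb EF_n-b|\le C\operatorname{Lip}(p)\,h/\sigma_n+O(e^{-cT^2}).$$
This is $O(n^{-c})$ under either (F) or (L).

**Poissonization.** Replace the number of summands by an independent Poisson variable of mean $n$. Fix a small $\epsilon>0$. With high probability, at most $n^{1/2+\epsilon}$ points are added or removed. By Chernoff's bound, no unit cube contains more than $n^{2\epsilon}(1+n^{1/2}T^{-d})$ of those that lie in $TW'$. Summing the Gaussian kernel over cubes, the change in $F_n$ is
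$$O\big(n^{2\epsilon}(N^{-1/2}+T^{-d/2})\big)=O(n^{-c}).$$
Let $\Pi$ denote the resulting Poisson process on $TW'$.

**Coupling.** Partition $TW'$ into congruent cubes $A$ of side $\delta$, where $\delta^d\asymp N^{-1/4}$. Use (B.1), independently in each cube, to couple $\Pi(A)$ with $\delta^{-d/2}\mathcal B(A)$ for a white noise $\mathcal B$. With high probability, all coupling errors are at most $\log^2n$.

Let $\bar g_y$ equal, on each cube, the value of $g_y$ at its center. Let $\bar a^2$ be the average of $a^2$ on each cube. Set both to zero outside $TW'$. Uniformly in $y$,
$$N^{-1/2}\int\bar g_y\,d(\Pi-\mathbb E\Pi)=\int\bar g_y\bar a\,d\mathcal B+O(N^{-1/2}\delta^{-d}\log^2n),$$
and the error is $O(N^{-1/4}\log^2n)$.

Put $\xi=g*\mathcal B$. The two remaining errors are
$$N^{-1/2}\int(g_y-\bar g_y)\,d(\Pi-\mathbb E\Pi),\qquad\int\{\bar g_y\bar a-a(y)g_y\}\,d\mathcal B.$$
On $TW'$ we have $|g_y(z)-\bar g_y(z)|\le C\delta e^{-|y-z|^2/2}$, and $a$ is $C/T$-Lipschitz. The first error therefore has variance $O(\delta^2)$ and jumps $O(\delta N^{-1/2})$. The second is Gaussian with variance $O(\delta^2+T^{-2})$.

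Bernstein's inequality and the Gaussian tail show that, with high probability, both errors are $O((\delta+T^{-1})\log n)$ at all points of an $n^{-2}$-net of $W_T$ of polynomial size. Finally, $F_n-b-a\xi$ is $O(n)$-Lipschitz with high probability, by the kernel gradient bound and (A.1) applied to $\nabla\xi$. The estimate thus extends from the net to $W_T$. □

## References

Adler, R.J., Moldavskaya, E., Samorodnitsky, G.: On the existence of paths between points in high level excursion sets of Gaussian random fields. The Annals of Probability **42**, 1020–1053 (2014)

Adler, R.J., Samorodnitsky, G.: Climbing down Gaussian peaks. The Annals of Probability **45**, 1160–1189 (2017)

Adler, R.J., Taylor, J.E.: Random Fields and Geometry. Springer, New York (2007)

Arratia, R., Goldstein, L., Gordon, L.: Two moments suffice for Poisson approximations: the Chen–Stein method. The Annals of Probability **17**, 9–25 (1989)

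Aurzada, F., Ibragimov, I.A., Lifshits, M.A., van Zanten, J.H.: Small deviations of smooth stationary Gaussian processes. Theory of Probability and Its Applications **53**, 697–707 (2009)

Beliaev, D., Hegde, A.: High local maxima of stationary smooth Gaussian fields. arXiv:2602.20434 (2026)

Bickel, P.J., Rosenblatt, M.: On some global measures of the deviations of density function estimates. The Annals of Statistics **1**, 1071–1095 (1973)

Bobrowski, O., Kahle, M., Skraba, P.: Maximally persistent cycles in random geometric complexes. The Annals of Applied Probability **27**, 2032–2060 (2017)

Bobrowski, O., Skraba, P.: A universal law of large numbers for extreme cycles in random Čech complexes. arXiv:2609.19474 (2026)

Bogachev, V.I.: Gaussian Measures. American Mathematical Society, Providence (1998)

Chazal, F., Fasy, B., Lecci, F., Michel, B., Rinaldo, A., Wasserman, L.: Robust topological inference: Distance to a measure and kernel distance. Journal of Machine Learning Research **18**(159), 1–40 (2018)

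Chenavier, N., Hirsch, C.: Extremal lifetimes of persistent cycles. Extremes **25**, 299–330 (2022)

Cohen-Steiner, D., Edelsbrunner, H., Harer, J.: Stability of persistence diagrams. Discrete & Computational Geometry **37**, 103–120 (2007)

Coste, M.: An Introduction to O-minimal Geometry. Institut de Recherche Mathématique de Rennes (1999)

Fasy, B.T., Lecci, F., Rinaldo, A., Wasserman, L., Balakrishnan, S., Singh, A.: Confidence sets for persistence diagrams. The Annals of Statistics **42**, 2301–2339 (2014)

Giné, E., Guillou, A.: Rates of strong uniform consistency for multivariate kernel density estimators. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques **38**, 907–921 (2002)

Hashorva, E., Korshunov, D., Piterbarg, V.I.: Asymptotic expansion of Gaussian chaos via probabilistic approach. Extremes **18**, 315–347 (2015)

Hatcher, A.: Algebraic Topology. Cambridge University Press, Cambridge (2002)

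Komlós, J., Major, P., Tusnády, G.: An approximation of partial sums of independent RV's, and the sample DF. I. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete **32**, 111–131 (1975)

Ren, J.: Limit laws for shallow loops in planar Gaussian kernel density estimates. Research Square preprint (2026). https://doi.org/10.21203/rs.3.rs-11708798/v1

Rio, E.: Local invariance principles and their application to density estimation. Probability Theory and Related Fields **98**, 21–45 (1994)
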